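# GROTHENDIECK'S PRICE IS ADDITIVE: SHARP CONSTANTS FOR BLOCK PRECONDITIONERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An adaptive optimizer pays for a Hessian through the least trace of a preconditioner that dominates it, while normalized descent pays through a norm of that Hessian. For a preconditioner algebra whose largest matrix block has size $b$, the worst ratio of these costs was known to lie between $b$ and $K_Gb$, where $K_G$ is Grothendieck's constant. We prove that it is smaller than $b+1$ for every algebra, and that its supremum over algebras is at least $b+1-2/b$. For convex objectives we determine the supremum exactly: it equals $2\Gamma(\frac b2+1)^2/\Gamma(\frac{b+1}2)^2=b+\frac12+O(1/b)$, in place of the earlier bound $\frac\pi2b$. The same number is the sharp constant for Gaussian gradient noise. The proof reduces repeated, complex and quaternionic blocks to unrepeated real blocks without loss, and then analyses a Krivine-type rounding with matrix-valued correlations.

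## 1 INTRODUCTION

A family $\mathcal H$ of preconditioners defines two notions of smoothness. The standard constant $L_{\mathcal H}(f)$ controls normalized steepest descent, and the adaptive constant $\Lambda_{\mathcal H}(f)$ controls methods of AdaGrad type (Xie et al., 2025; 2026). Anonymous (2026) inserts a pointwise constant $\Lambda^\circ_{\mathcal H}$ between them and obtains

$$L_{\mathcal H}(f)\le\Lambda^\circ_{\mathcal H}(f)\le\Lambda_{\mathcal H}(f)=\varrho_{\mathcal H}(f)\,\Lambda^\circ_{\mathcal H}(f)\le\varrho_{\mathcal H}(f)\,K(\mathcal H)\,L_{\mathcal H}(f).\tag{1}$$

Here $\varrho_{\mathcal H}(f)$ is the rotation number of the objective and $K(\mathcal H)$ is the Grothendieck constant of the preconditioner algebra. For convex $f$, a constant $k(\mathcal H)\le K(\mathcal H)$ takes its place. If the largest block has size $b$, Theorem 3.1 of that paper gives the dimension-free bounds

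$$b\le k(\mathcal H)\le\tfrac\pi2\,b,\qquad b\le K(\mathcal H)\le K_G\,b.\tag{2}$$

A single block has both constants equal to $b$. The constant for several interacting blocks is that paper's first open problem. Does the interaction of large blocks cost a constant factor?

**An additive price.** It does not. Theorem 2.1 replaces the upper bounds in (2) by

$$k(\mathcal H)\le\kappa_b:=\frac{2\,\Gamma(\frac b2+1)^2}{\Gamma(\frac{b+1}2)^2},\qquad K(\mathcal H)<b+1.\tag{3}$$

The first bound is optimal for every $b$, and the second is optimal up to $2/b$. Both improve (2) for every $b\ge2$. No better estimate of $K_G$ could give (3), because $K_G>1.676$.

**From any algebra to real blocks: lifting.** A block may be repeated, as in one-sided Shampoo, and may have complex or quaternionic entries. Its unit ball is then an operator-norm ball. A scaling argument inside the algebra shows that such balls are never worse than products of Euclidean balls of dimension $b$ (Theorem 3.1).

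**From signs to spheres: rounding.** The proof of (2) rounds each coordinate to a sign. We normalize each block of a Gaussian vector instead, which loses little because its length concentrates. For indefinite Hessians this narrowly misses $b+1$. A cubic correction of the covariance recovers the difference (Proposition 4.3).

**Related work.** Splitting a Gaussian rounding into a linear part and a remainder is due to Rietz (1974). Correcting the covariance beforehand is due to Krivine (1979) and Haagerup (1987). The closest results concern rank-constrained Grothendieck inequalities, which correspond to matrices whose blocks are multiples of $I_b$. In that setting Briët et al. (2010; 2014) analyse rounding to spheres and compute the coefficients that reappear in Lemma 4.1. Briët, Buhrman & Toner (2011) give the positive semidefinite example that we reuse. Our new ingredients are the lifting theorem and an overlap estimate (Lemma 4.2), which replaces the inversion of a scalar power series when the blocks are arbitrary matrices. The scaling behind the lifting is in the spirit of Forster (2002) and Gurvits (2004).

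Our indefinite example is a Hermite projection game. Such games go back to Davie (1984) and Reeds (1991), and the third Hermite level underlies recent lower bounds on $K_G$ (Heilman, 2026; Jones & Malavolta, 2026; Saha et al., 2026); see also Heilman et al. (2026). Other matrix and operator forms of Grothendieck's inequality are studied by Naor et al. (2014), Bandeira et al. (2016) and Wan & Wu (2026).

## 2 ONE BLOCK SIZE, TWO CONSTANTS

**Preconditioner geometries.** Write $|x|$ for the Euclidean norm, $B_2$ for its unit ball, and $\langle A,C\rangle=\operatorname{Tr}(A^\top C)$. Let $\mathcal K\subseteq\mathbb M_d(\mathbb R)$ be a unital algebra closed under transposition, and let $\pi_{\mathcal K}$ be the orthogonal projection onto it. The positive semidefinite elements of $\mathcal K$ form a *well-structured* set $\mathcal H$, with unit ball

$$B_{\mathcal H}=\{x:\pi_{\mathcal K}(xx^\top)\preceq I\}.$$

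The algebra is a direct sum of components $\mathbb M_{b_i}(\mathbb F_i)$ with $\mathbb F_i\in\{\mathbb R,\mathbb C,\mathbb H\}$, where the $i$th component acts on $n_i$ copies of $\mathbb F_i^{b_i}$. Its *block size* is $b_{\max}=\max_ib_i$.

**Two costs of a Hessian.** For symmetric $A$ set

$$\|A\|_{\mathcal H}=\max_{u,v\in B_{\mathcal H}}u^\top Av,\qquad\nu_{\mathcal H}(A)=\min\{\operatorname{Tr}H:H\in\mathcal H,\ -H\preceq A\preceq H\}.$$

Their suprema over the Hessians of $f$ are $L_{\mathcal H}(f)$ and $\Lambda^\circ_{\mathcal H}(f)$. The constant $\Lambda_{\mathcal H}(f)$ is the least trace of one $H$ that works for all the Hessians at once. We write $K(\mathcal H)$ for the supremum of $\nu_{\mathcal H}(A)/\|A\|_{\mathcal H}$ over symmetric $A\ne0$, and $k(\mathcal H)$ for the supremum over nonzero $A\succeq0$. Finally, $K_b$ and $k_b$ are the suprema of $K(\mathcal H)$ and $k(\mathcal H)$ over all dimensions and all algebras with $b_{\max}=b$.

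**Theorem 2.1** (the price is additive)**.** There is an absolute constant $c>0$ such that the following hold for every $b\ge1$.

(a) $k_b=\kappa_b$, and $b+\frac12<\kappa_b<b+\frac12+\frac1{8b}$.

(b) $b+1-\dfrac2b\le K_b\le b+1-\dfrac cb$.

Together with the lower bound in (2), this says that the block size of any algebra is the integer part of its Grothendieck constant.

Table 1: Earlier upper bounds and the values given by Theorem 2.1 (decimals rounded).

| $b$ | $\frac\pi2b$ | $k_b$ | $1.783\,b$ | range of $K_b$ |
|---|---|---|---|---|
| 2 | 3.14 | $8/\pi\approx2.546$ | 3.57 | $[2.546,\,3)$ |
| 3 | 4.71 | $9\pi/8\approx3.534$ | 5.35 | $[3.534,\,4)$ |
| 8 | 12.57 | 8.515 | 14.26 | $[8.75,\,9)$ |
| 64 | 100.53 | 64.502 | 114.11 | $[64.968,\,65)$ |

**Factors.** Call $U\in\mathbb R^{d\times N}$ a *factor* for $\mathcal H$ if $\pi_{\mathcal K}(UU^\top)\preceq I$. For standard Gaussian $g$, the direction $Ug$ then meets the constraint defining $B_{\mathcal H}$ on average. Duality gives

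$$\nu_{\mathcal H}(A)=\max\{\operatorname{Tr}(U^\top AV):U,V\text{ factors}\},\tag{4}$$

and one may take $U=V$ when $A\succeq0$ (Appendix A). Upper bounds on $K(\mathcal H)$ come from turning factors into points of $B_{\mathcal H}$.

## 3 LIFTING: REAL BLOCKS ARE THE WORST CASE

Let $\mathcal H_{b,m}$ be the set of block-diagonal preconditioners with $m$ independent real $b\times b$ blocks. Its unit ball is $(B_2^b)^m$. Its factors are stacks of $m$ matrices $U_i\in\mathbb R^{b\times N}$ with $U_iU_i^\top\preceq I_b$.

**Theorem 3.1** (lifting)**.** Let $b_{\max}\le b$ and $\pi_{\mathcal K}(UU^\top)\prec I$. There are an integer $m$, a factor $\widetilde U$ for $\mathcal H_{b,m}$, and a linear map $J:(\mathbb R^b)^m\to\mathbb R^d$ such that

$$U=J\widetilde U,\qquad J\big((B_2^b)^m\big)\subseteq B_{\mathcal H}.$$

Consequently $K_b=\sup_mK(\mathcal H_{b,m})$ and $k_b=\sup_mk(\mathcal H_{b,m})$.

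The geometric content is the following lemma.

**Lemma 3.2** (an inscribed ellipsoid)**.** Let $E_i\subseteq\mathbb R^d$ be the subspace on which the $i$th component acts. If $\Sigma\succ0$ is an operator on $E_i$ with $\pi_{\mathcal K}(\Sigma)\preceq I$, then some operator $W$ on $E_i$ satisfies

$$W\succeq\Sigma,\qquad W^{1/2}B_2\subseteq B_{\mathcal H},\qquad\operatorname{Tr}(W^{-1}\Sigma)\le b_i.$$

In the metric of this ellipsoid, $\Sigma$ has eigenvalues at most one and trace at most $b_i$, however large $E_i$ is. It is therefore an average of projections of rank at most $b_i$, and each projection becomes one real block. Both results are proved in Appendix B.

## 4 ROUNDING: SPHERES INSTEAD OF SIGNS

In this section $\mathcal H=\mathcal H_{b,m}$. For $g_b\sim N(0,I_b)$ put

$$\gamma_b=\frac{(\mathbb E|g_b|)^2}{b}=\frac b{\kappa_b}.$$

*Proof of $k_b\le\kappa_b$.* Let $A\succeq0$ and let $U=V$ attain (4). Append the columns $(I-U_iU_i^\top)^{1/2}$ to each $U_i$. This increases $UU^\top$ in the Loewner order, so we may assume $U_iU_i^\top=I_b$. The vector $u$ with blocks $u_i=U_ig/|U_ig|$ lies in $B_{\mathcal H}$, and rotational invariance gives $\mathbb E[ug^\top]=\kappa_b^{-1/2}U$. The covariance of $u-\kappa_b^{-1/2}Ug$ is thus $\mathbb E[uu^\top]-UU^\top/\kappa_b$, and it is positive semidefinite. Hence

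$$\|A\|_{\mathcal H}\ge\mathbb E[u^\top Au]\ge\nu_{\mathcal H}(A)/\kappa_b.$$

Theorem 3.1 extends the bound to every algebra. □

**The nonlinear terms.** For indefinite $A$ the remainder can have either sign, so we expand it. Let $\mathcal Q=\{UV^\top:U,V\text{ factors}\}$. This set is closed under negation, and concatenating columns shows that it is convex. Define

$$\alpha_n=\prod_{j=1}^n\frac{(2j-1)^2}{2j(b+2j)},\qquad\mu_n=\prod_{j=1}^n\frac{2j+1}{b+2j}.$$

Let $\tau_n:(\mathbb R^b)^{\otimes(2n+1)}\to\mathbb R^b$ be the linear map that is invariant under permutations of the tensor slots and satisfies

$$\tau_n\big(z^{\otimes(2n+1)}\big)=\sqrt{\mu_n}\,|z|^{2n}z.$$

For a block matrix $C=(C_{ij})$, let $\Psi_n(C)$ have blocks $\tau_nC_{ij}^{\otimes(2n+1)}\tau_n^\top$. In particular $\Psi_0(C)=C$.

**Lemma 4.1** (expansion)**.** We have $\tau_n\tau_n^\top=I_b$, $\Psi_n(\mathcal Q)\subseteq\mathcal Q$, and $\gamma_b\sum_{n\ge0}\alpha_n=1$. For every $C\in\mathcal Q$ there are random $u,v\in B_{\mathcal H}$ with

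$$b\,\mathbb E[uv^\top]=\gamma_b\sum_{n\ge0}\alpha_n\Psi_n(C).$$

Bounding each nonlinear term separately gives $K_b\le b/(2\gamma_b-1)$, which exceeds $b+1$. We round $tC-(1-t)\Psi_1(C)$ instead of $C$. Substituting $\Psi_1$ into $\Psi_l$ does not give a multiple of another $\Psi_n$, as it would for scalar blocks. However, an explicit fraction of the result is such a multiple.

**Lemma 4.2** (overlap)**.** Let $\ell$ be a linear functional with $|\ell|\le1$ on $\mathcal Q$. Let $C\in\mathcal Q$, $e_n=\ell(\Psi_n(C))$, $t\in[0,1]$ and $s=1-t$. For every $l\ge0$,

$$\ell\big(\Psi_l(tC-s\Psi_1(C))\big)\ge-1+\sum_{j=0}^{2l+1}\binom{2l+1}jt^{2l+1-j}s^j\,\frac{\mu_1^j\mu_l}{\mu_{l+j}}\,\big(1+(-1)^je_{l+j}\big).$$

After summation over $l$, each unknown $e_n$ with $n\ge1$ appears with both signs. This forces a gain whatever its value.

**Proposition 4.3** (corrected rounding)**.** Let $b\ge2$, and let $t\in(0,1)$ solve $t+\frac{t^3}{2(b+2)}=1$. Put

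$$S_b=\sum_{l\ge1}S_{b,l},\qquad S_{b,l}=3\,\frac{2l+1}{2l+3}\,(b+2l+2)\,\alpha_l\,t^{2l+3}.\tag{5}$$

Then

$$K_b\le\frac b{\beta_b},\qquad\beta_b=2\gamma_b-1+\frac{\gamma_bS_b}{(b+2)^2}.$$

Moreover $b/\beta_b\le b+1-c/b$ for an absolute constant $c>0$.

The proofs are in Appendix C. For $b=1$, (2) gives $K_1\le K_G<1.783$, which completes the upper bounds of Theorem 2.1.

## 5 SHARPNESS: TWO HERMITE PROJECTIONS

Let $\Pi_n$ be the projection onto the $n$th Wiener chaos in $L_2$ of the standard Gaussian measure on $\mathbb R^N$. For $f,h:\mathbb R^N\to\mathbb R^b$ put

$$\mathcal T_\lambda(f,h)=\sum_{a=1}^b\langle f_a,(\Pi_1-\lambda\Pi_3)h_a\rangle.$$

**Proposition 5.1** (values on the unit ball)**.** Let $N\ge b$, and let $f,h:\mathbb R^N\to B_2^b$ be measurable.

(a) (Briët, Buhrman & Toner, 2011) $\mathcal T_0(f,h)\le\gamma_b$.

(b) If $b\ge3$ and $\lambda=\frac{b(b-2)}{(b+2)(b-1)}$, then $\mathcal T_\lambda(f,h)\le\frac{b^2}{(b+2)(b-1)}$.

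Discretizing these forms gives matrices whose norm obeys the stated bound, while $\nu_{\mathcal H}\ge b-o(1)$ (Appendix D). This yields $k_b\ge\kappa_b$ and, for $b\ge3$,

$$K_b\ge\frac{(b+2)(b-1)}b=b+1-\frac2b.$$

For $b\le2$ the last inequality follows from $K_b\ge b$.

## 6 THE SAME CONSTANTS FOR CURVATURE AND NOISE

Put $b=b_{\max}$. Theorem 2.1 turns (1) into

$$\Lambda_{\mathcal H}(f)\le(b+1)\,\varrho_{\mathcal H}(f)L_{\mathcal H}(f),\qquad\Lambda_{\mathcal H}(f)\le\kappa_b\,\varrho_{\mathcal H}(f)L_{\mathcal H}(f)\quad\text{for convex }f.$$

Quadratics have rotation one. Among bounds that depend only on $b$, the second constant is therefore optimal, and the first cannot be lowered by more than $2/b$.

For centred noise $\xi$ with covariance $\Sigma$, the standard variance is $\mathbb E\|\xi\|_{\mathcal H,*}^2$, where $\|\xi\|_{\mathcal H,*}=\max_{x\in B_{\mathcal H}}\langle\xi,x\rangle$. The pointwise adaptive variance is $(\operatorname{Tr}\pi_{\mathcal K}(\Sigma)^{1/2})^2$. For Gaussian noise, Anonymous (2026, Theorem G.1) bounds the second by $\frac\pi2b$ times the first.

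**Corollary 6.1** (Gaussian noise)**.** If $\xi\sim N(0,\Sigma)$, then

$$\big(\operatorname{Tr}\pi_{\mathcal K}(\Sigma)^{1/2}\big)^2\le\kappa_b\big(\mathbb E\|\xi\|_{\mathcal H,*}\big)^2\le\kappa_b\,\mathbb E\|\xi\|_{\mathcal H,*}^2.$$

For each $b$, the constant $\kappa_b$ is optimal in the comparison of the two outer terms.

*Proof.* Write $\xi=Mg$ and $G=\pi_{\mathcal K}(\Sigma)$. For $\epsilon>0$, Theorem 3.1 applies to $U=(G+\epsilon I)^{-1/2}M$ and gives $U=J\widetilde U$. Round $\widetilde U$ as in Section 4, using independent Gaussians for the appended columns. This gives $w\in(B_2^b)^m$ with $\mathbb E[wg^\top]=\kappa_b^{-1/2}\widetilde U$. Since $Jw\in B_{\mathcal H}$,

$$\mathbb E\|\xi\|_{\mathcal H,*}\ge\mathbb E\langle Mg,Jw\rangle=\kappa_b^{-1/2}\operatorname{Tr}\big(G(G+\epsilon I)^{-1/2}\big).$$

Now let $\epsilon\downarrow0$. For sharpness take $\mathcal H_{b,m}$ and $\Sigma=I$. The two variances are $m^2b^2$ and $mb+m(m-1)b\gamma_b$, and their ratio tends to $\kappa_b$. □

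## 7 DISCUSSION

At a single point, the largest block accounts for the gap between adaptive and standard smoothness up to less than one unit. The number of blocks, their multiplicities and their scalar fields affect only that unit. The constants $\pi/2$ and $K_G$ of diagonal geometry are the first terms of sequences that behave like $b+\frac12$ and $b+1$.

**Open problems.** (i) We do not determine $K_b$ exactly, and we give no new bound on $K_1=K_G$. (ii) Our estimates place every limit point of $b(b+1-K_b)$ in $[\frac3{20},2]$, and they do not identify a limit. (iii) The examples use many blocks. For a given algebra with few blocks, the position of $K(\mathcal H)$ inside $[b,b+1)$ is in general not known.

## REFERENCES

Anonymous. Grothendieck meets Adam: One probe, three budgets in adaptive optimization. Submission to ICLR 2027, 2026.

A. S. Bandeira, C. Kennedy, and A. Singer. Approximating the little Grothendieck problem over the orthogonal and unitary groups. *Mathematical Programming*, 160, 2016.

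J. Briët, H. Buhrman, and B. Toner. A generalized Grothendieck inequality and nonlocal correlations that require high entanglement. *Communications in Mathematical Physics*, 305, 2011. arXiv:0901.2009.

J. Briët, F. M. de Oliveira Filho, and F. Vallentin. The positive semidefinite Grothendieck problem with rank constraint. In *ICALP*, 2010. arXiv:0910.5765.

J. Briët, F. M. de Oliveira Filho, and F. Vallentin. Grothendieck inequalities for semidefinite programs with rank constraint. *Theory of Computing*, 10, 2014. arXiv:1011.1754.

A. M. Davie. Lower bound for $K_G$. Unpublished note, 1984.

J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *Journal of Computer and System Sciences*, 65, 2002.

L. Gurvits. Classical complexity and quantum entanglement. *Journal of Computer and System Sciences*, 69, 2004.

U. Haagerup. A new upper bound for the complex Grothendieck constant. *Israel Journal of Mathematics*, 60, 1987.

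S. Heilman. A lower bound for Grothendieck's constant. arXiv:2603.22616, 2026.

S. Heilman, C. Jones, and G. Malavolta. Primal/dual method for the Grothendieck constant. arXiv:2610.10477, 2026.

S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

C. Jones and G. Malavolta. The Grothendieck constant is strictly larger than Davie–Reeds' bound. arXiv:2603.30039, 2026.

J.-L. Krivine. Constantes de Grothendieck et fonctions de type positif sur les sphères. *Advances in Mathematics*, 31, 1979.

A. Naor, O. Regev, and T. Vidick. Efficient rounding for the noncommutative Grothendieck inequality. *Theory of Computing*, 10, 2014. arXiv:1210.7656.

J. A. Reeds. A new lower bound on the real Grothendieck constant. Unpublished note, 1991.

R. E. Rietz. A proof of the Grothendieck inequality. *Israel Journal of Mathematics*, 19, 1974.

R. Saha, A. Li, A. Xue, S. Chaudhuri, A. Klivans, P. K. Kothari, and R. Meka. New lower and upper bounds for the Grothendieck constant. arXiv:2608.11158, 2026.

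J. Wan and J. Wu. Bimodule Grothendieck inequalities. arXiv:2611.40379, 2026.

S. Xie, T. Wang, S. J. Reddi, S. Kumar, and Z. Li. Structured preconditioners in adaptive optimization: A unified analysis. In *ICML*, 2025.

S. Xie, T. Wang, B. Wu, and Z. Li. A tale of two geometries: Adaptive optimizers and non-Euclidean descent. In *ICLR*, 2026.

---

**Roadmap.** Appendix A states the background facts. Appendix B proves the lifting theorem, Appendix C analyses the corrected rounding, and Appendix D constructs the examples.

## A AUXILIARY RESULTS

**Lemma A.1** (Anonymous, 2026, Lemmas B.1, B.2, B.5 and D.1)**.**

(a) The map $\pi_{\mathcal K}$ is positive, unital and trace preserving, and $\pi_{\mathcal K}(RMR')=R\,\pi_{\mathcal K}(M)R'$ for $R,R'\in\mathcal K$. Functions of symmetric elements of $\mathcal K$ belong to $\mathcal K$.

(b) The spaces $E_i$ decompose $\mathbb R^d$ orthogonally, and their projections $P_i$ are central in $\mathcal K$. With $r_i=n_i\dim_{\mathbb R}\mathbb F_i$, we have $\dim E_i=b_ir_i$, and $\pi_{\mathcal K}(yy^\top)\preceq P_i/r_i$ for every unit vector $y\in E_i$.

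(c) $\nu_{\mathcal H}(A)=\max\{\langle A,Y-Z\rangle:Y,Z\succeq0,\ \pi_{\mathcal K}(Y+Z)\preceq I\}$. If $A\succeq0$, some maximizer has $Z=0$.

To obtain (4) from (c), take $U=[Y^{1/2},Z^{1/2}]$ and $V=[Y^{1/2},-Z^{1/2}]$. Conversely, take $Y=\frac14(U+V)(U+V)^\top$ and $Z=\frac14(U-V)(U-V)^\top$. By (a) and (b), $B_{\mathcal H}$ is the product of the sets $B_{\mathcal H}\cap E_i$.

**Lemma A.2** (Wiener chaos expansion; see Janson, 1997, Chapters 2–3)**.** Let $\phi:\mathbb R^b\to\mathbb R^b$ be bounded and measurable. Let $\Phi_n:(\mathbb R^b)^{\otimes n}\to\mathbb R^b$ be the $n$th derivative at $0$ of $z\mapsto\mathbb E\phi(g_b+z)$. If $x,y\sim N(0,I_b)$ are jointly Gaussian with $\mathbb E[xy^\top]=C$, then

$$\mathbb E[\phi(x)\phi(y)^\top]=\sum_{n\ge0}\frac1{n!}\,\Phi_nC^{\otimes n}\Phi_n^\top.$$

**Lemma A.3** (a Wallis-type estimate)**.** $b+\frac12<\kappa_b<b+\frac12+\frac1{8b}$.

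*Proof.* We have $\kappa_{b+2}=\kappa_b(b+2)^2/(b+1)^2$, and $\kappa_b/b\to1$ by Stirling's formula. Consider $(b+2)^2x_b-(b+1)^2x_{b+2}$. For $x_b=b+\frac12$ it equals $-\frac12$, so $\kappa_b/x_b$ decreases strictly to $1$ along each parity class. For $x_b=b+\frac12+\frac1{8b}$ it equals $\frac1{2b}-\frac1{8(b+2)}>0$, so $\kappa_b/x_b$ increases strictly to $1$. □

## B PROOFS FOR SECTION 3

### B.1 The inscribed ellipsoid

*Proof of Lemma 3.2.* We work on $E_i$ with the algebra $\mathcal K_i=P_i\mathcal K$, and write $r=r_i$. If $r=1$, then $\mathcal K_i$ contains every operator on $E_i$, so $\Sigma\preceq I$ and $W=I$ works. Assume $r\ge2$.

*Step 1: a scaling problem.* Let $\varphi(x)=x$ for $0<x\le1$ and $\varphi(x)=1+\log x$ for $x\ge1$. This function is $C^1$, with $x\varphi'(x)=\min\{x,1\}$. Over invertible $S\in\mathcal K_i$, minimize

$$\operatorname{Tr}\varphi(S\Sigma S^\top)-\tfrac1r\log\det(S\Sigma S^\top).$$

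Because $r>1$, the function $\varphi(x)-\frac1r\log x$ tends to $+\infty$ at both ends of $(0,\infty)$. On a sublevel set, the eigenvalues of $S\Sigma S^\top$ therefore stay in a compact subinterval of $(0,\infty)$. Since $\Sigma\succ0$, the sublevel set is compact, and a minimizer $S$ exists.

*Step 2: stationarity.* Put $\widehat\Sigma=S\Sigma S^\top$ and $\Theta=\min\{\widehat\Sigma,1\}$, defined spectrally. For symmetric $X\in\mathcal K_i$, differentiating along $e^{\epsilon X}S$ at $\epsilon=0$ gives $2\operatorname{Tr}(X\Theta)-\frac2r\operatorname{Tr}X=0$. Hence

$$\pi_{\mathcal K}(\Theta)=I/r,\qquad\operatorname{Tr}\Theta=b_i.\tag{6}$$

*Step 3: the operator $W$.* The inverse $R=S^{-1}$ is a polynomial in $S$, so it lies in $\mathcal K_i$. Define

$$Z=R(\widehat\Sigma-\Theta)R^\top\succeq0,\qquad W=RR^\top+Z=R\max\{\widehat\Sigma,1\}R^\top.$$

Then $W\succeq\Sigma$ and $\operatorname{Tr}(W^{-1}\Sigma)=\operatorname{Tr}\Theta=b_i$. Since $Z=\Sigma-R\Theta R^\top$, (6) gives

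$$\pi_{\mathcal K}(Z)=\pi_{\mathcal K}(\Sigma)-RR^\top/r.\tag{7}$$

*Step 4: containment.* The set $W^{1/2}B_2$ is the image of a Euclidean unit ball under $[R,Z^{1/2}]$. Each of its points has the form $x=aRy+a'Z^{1/2}y'$ with unit vectors $y,y'$ and $a^2+a'^2\le1$. By Cauchy–Schwarz,

$$xx^\top\preceq Ryy^\top R^\top+Z^{1/2}y'y'^\top Z^{1/2}\preceq Ryy^\top R^\top+Z.$$

Lemma A.1(b) and (7) now give $\pi_{\mathcal K}(xx^\top)\preceq RR^\top/r+\pi_{\mathcal K}(Z)=\pi_{\mathcal K}(\Sigma)\preceq I$. □

### B.2 Proof of Theorem 3.1

*Step 1: an average of projections.* Since $B_{\mathcal H}$ is a product over components, it suffices to lift each $P_iU$ and take the direct sum of the maps. For small $\epsilon>0$, Lemma 3.2 applies to $\Sigma=P_i(UU^\top+\epsilon I)P_i$. The operator $G=W^{-1/2}\Sigma W^{-1/2}$ satisfies $0\prec G\preceq I$ and $\operatorname{Tr}G\le b$.

The polytope $\{x:0\le x_j\le1,\ \sum_jx_j\le b\}$ has only $0/1$ vertices. Applying this to the eigenvalues of $G$ gives a finite convex combination

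$$G=\sum_\omega p_\omega Q_\omega^\top Q_\omega,$$

where each $Q_\omega:E_i\to\mathbb R^b$ is a partial isometry.

*Step 2: the lift.* Set

$$\widetilde U_\omega=Q_\omega G^{-1/2}W^{-1/2}P_iU,\qquad Jw=W^{1/2}G^{-1/2}\sum_\omega p_\omega Q_\omega^\top w_\omega.$$

Then $J\widetilde U=P_iU$. From $P_iUU^\top P_i\preceq\Sigma$ we get $\widetilde U_\omega\widetilde U_\omega^\top\preceq Q_\omega Q_\omega^\top\preceq I_b$. If $|w_\omega|\le1$ for all $\omega$ and $|z|=1$, then

$$\langle z,W^{-1/2}Jw\rangle\le\sum_\omega p_\omega|Q_\omega G^{-1/2}z|\le\Big(\sum_\omega p_\omega|Q_\omega G^{-1/2}z|^2\Big)^{1/2}=1.$$

Thus $Jw\in W^{1/2}B_2\subseteq B_{\mathcal H}$.

*Step 3: the constants.* Take optimal factors in (4), multiply both by $1-\epsilon$, and lift the results as $U=J\widetilde U$ and $V=J'\widetilde V$, with $m$ and $m'$ blocks. The symmetric matrix

$$\widetilde A=\frac12\begin{pmatrix}0&J^\top AJ'\\J'^\top AJ&0\end{pmatrix}$$

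has norm at most $\|A\|_{\mathcal H}$ in the geometry $\mathcal H_{b,m+m'}$. Using the stack of $\widetilde U$ and $\widetilde V$ as both factors in (4) gives

$$\nu_{\mathcal H_{b,m+m'}}(\widetilde A)\ge\operatorname{Tr}(U^\top AV)=(1-\epsilon)^2\nu_{\mathcal H}(A).$$

Letting $\epsilon\downarrow0$ proves $K(\mathcal H)\le\sup_mK(\mathcal H_{b,m})$. For $A\succeq0$, take $U=V$ and $\widetilde A=J^\top AJ\succeq0$. The reverse inequalities for $K_b$ and $k_b$ hold because $\mathcal H_{b,m}$ has block size $b$. □

## C PROOFS FOR SECTION 4

For a linear map $\sigma:(\mathbb R^b)^{\otimes n}\to\mathbb R^b$, let $\sigma[C]$ be the matrix with blocks $\sigma C_{ij}^{\otimes n}\sigma^\top$. If $C_{ij}=U_iV_j^\top$, these blocks equal $(\sigma U_i^{\otimes n})(\sigma V_j^{\otimes n})^\top$. Therefore

$$C\in\mathcal Q\quad\Longrightarrow\quad\sigma[C]\in\|\sigma\|_{\mathrm{op}}^2\,\mathcal Q.\tag{8}$$

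### C.1 Proof of Lemma 4.1

*Step 1: normalization.* If two symmetric tensors represent homogeneous polynomials $p,q$ of degree $2n+1$, their inner product is $p(\partial)q/(2n+1)!$. Row $a$ of $\tau_n$ represents $\sqrt{\mu_n}\,z_a|z|^{2n}$. Since $\Delta(z_a|z|^{2j})=2j(b+2j)z_a|z|^{2j-2}$,

$$\tau_n\tau_n^\top=\frac{\mu_n}{(2n+1)!}\prod_{j=1}^n2j(b+2j)\;I_b=I_b.$$

By (8), $\Psi_n(C)=\tau_n[C]\in\mathcal Q$.

*Step 2: the coefficients.* Let $\phi(x)=\sqrt b\,x/|x|$. Insert $|x|^{-1}=\sqrt{2/\pi}\int_0^\infty e^{-\theta^2|x|^2/2}\,d\theta$, take the Gaussian expectation, and substitute $y=\theta^2/(1+\theta^2)$. This shows that $\mathbb E\phi(g_b+z)$ is a constant multiple of

$$z\int_0^1y^{-1/2}(1-y)^{(b-1)/2}e^{-y|z|^2/2}\,dy.$$

The derivative of $\mathbb E\phi(g_b+z)$ at $0$ is $\mathbb E[\phi(g_b)g_b^\top]=\sqrt{\gamma_b}\,I_b$. The moments of the beta distribution then give

$$\mathbb E\phi(g_b+z)=\sum_{n\ge0}c_n|z|^{2n}z,\qquad c_n=(-1)^n\sqrt{\gamma_b}\prod_{j=1}^n\frac{2j-1}{2j(b+2j)}.$$

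In Lemma A.2 the even terms vanish, and $\Phi_{2n+1}=(2n+1)!\,c_n\tau_n/\sqrt{\mu_n}$. Since $(2n+1)!\,c_n^2/\mu_n=\gamma_b\alpha_n$,

$$\mathbb E[\phi(x)\phi(y)^\top]=\gamma_b\sum_{n\ge0}\alpha_n\,\tau_n\big(\mathbb E[xy^\top]\big)^{\otimes(2n+1)}\tau_n^\top.\tag{9}$$

Taking $x=y$ gives $\gamma_b\sum_n\alpha_n=1$.

*Step 3: the rounding.* Write $C=UV^\top$. Replace $U_i$ by $[U_i,(I-U_iU_i^\top)^{1/2},0]$ and $V_j$ by $[V_j,0,(I-V_jV_j^\top)^{1/2}]$. This preserves $C$ and makes each $U_ig$ and $V_jg$ standard Gaussian. Take $u_i=U_ig/|U_ig|$ and $v_j=V_jg/|V_jg|$, and apply (9) to each block. □

### C.2 Proof of Lemma 4.2

*Step 1: binomial expansion.* Put $\sigma_j=\tau_l\big(I_b^{\otimes(2l+1-j)}\otimes\tau_1^{\otimes j}\big)$. It acts on tensors of order $2n+1$, where $n=l+j$, and $\sigma_j\sigma_j^\top=I_b$. Permutation invariance of $\tau_l$ gives

$$\Psi_l(tC-s\Psi_1(C))=\sum_{j=0}^{2l+1}\binom{2l+1}jt^{2l+1-j}(-s)^j\,\sigma_j[C].\tag{10}$$

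*Step 2: the symmetric part.* Let $P$ be the orthogonal projection onto symmetric tensors of order $2n+1$. It commutes with $M^{\otimes(2n+1)}$ for every $b\times b$ matrix $M$. Hence

$$\sigma_j[C]=(\sigma_jP)[C]+(\sigma_j(I-P))[C].$$

Symmetric tensors are spanned by the powers $z^{\otimes(2n+1)}$, on which $\sigma_j$ takes the value $(\mu_1^j\mu_l)^{1/2}|z|^{2n}z$. With $\omega=\mu_1^j\mu_l/\mu_n$, it follows that

$$\sigma_jP=\sqrt\omega\,\tau_n,\qquad\sigma_j(I-P)\sigma_j^\top=(1-\omega)I_b.$$

By (8), $\sigma_j[C]\in\omega\Psi_n(C)+(1-\omega)\mathcal Q$. Consequently

$$(-1)^j\ell(\sigma_j[C])\ge-1+\omega\big(1+(-1)^je_n\big).$$

Insert this into (10) and use $(t+s)^{2l+1}=1$. □

### C.3 Proof of Proposition 4.3

Fix a symmetric $A\ne0$ and put $\ell=\langle A,\cdot\rangle/\nu_{\mathcal H}(A)$. By (4), $|\ell|\le1$ on $\mathcal Q$, and some $C\in\mathcal Q$ has $e_0=\ell(C)=1$. The choice of $t$ means that $s=1-t=\alpha_1t^3$.

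*Step 1: collecting equal degrees.* Apply Lemma 4.1 to $tC-s\Psi_1(C)\in\mathcal Q$, and then Lemma 4.2 to each term. With $n=l+j$ and $p_n=\alpha_n\mu_n$,

$$\frac{b\,\|A\|_{\mathcal H}}{\nu_{\mathcal H}(A)}\ge-1+\gamma_b\sum_{n\ge0}\sum_{j=0}^nw_{n,j}\big(1+(-1)^je_n\big),\tag{11}$$

where

$$w_{n,j}=\binom{2n-2j+1}j\frac{p_1^j\,p_{n-j}}{\mu_n}\,t^{2n+1}.$$

Every summand is nonnegative, which justifies the rearrangement. Set $w_{n,j}=0$ for $j>n$.

*Step 2: the even weights dominate.* We claim that $w_{n,0}+w_{n,2}\ge w_{n,1}$ for all $n\ge1$. From $p_n/p_{n-1}=\frac{(2n-1)^2(2n+1)}{2n(b+2n)^2}$ we obtain

$$R_n:=\frac{w_{n,1}}{w_{n,0}}=\frac{3n}{4n^2-1}\Big(\frac{b+2n}{b+2}\Big)^2,\qquad\frac{w_{n,2}}{w_{n,1}}=\frac{n-2}{2n-1}R_{n-1}\quad(n\ge2).$$

Each $R_n$ is largest at $b=2$. Thus $R_1=1$, $R_2\le\frac9{10}$ and $R_3,R_4\le\frac65$. This settles $n\le2$.

For $n\ge3$, the inequality $\frac{b+2n-2}{b+2n}\ge\frac n{n+1}$ gives

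$$\frac{R_{n-1}}{R_n}\ge\frac{n(n-1)(2n+1)}{(2n-3)(n+1)^2}\ge\frac34,$$

where the last step is $n(2n^2-7n+8)+9\ge0$. Hence

$$\frac{w_{n,0}+w_{n,2}}{w_{n,1}}\ge\frac1{R_n}+\frac{3(n-2)}{4(2n-1)}R_n.$$

For $n\ge5$ this is at least $1/R_n+R_n/4\ge1$. For $n=3,4$ it is at least $1/R_n+3R_n/20$. That expression decreases on $(0,\frac65]$ and equals $\frac56+\frac9{50}>1$ at the endpoint. The claim follows.

*Step 3: the bound.* In (11), the term $n=0$ equals $2t$. By Step 2, each $n\ge1$ contributes at least $w_{n,1}(1+e_n)+w_{n,1}(1-e_n)=2w_{n,1}$. Now $w_{1,1}=s$, and $2w_{l+1,1}=S_{b,l}/(b+2)^2$ for $l\ge1$. The right side of (11) is therefore at least $\beta_b$. Theorem 3.1 gives $K_b\le b/\beta_b$.

*Step 4: the threshold.* We have

$$\beta_b-\frac b{b+1}=\frac{\gamma_b(S_b-D_b)}{(b+2)^2},\qquad D_b:=(b+2)^2\Big(\frac{2b+1}{(b+1)\gamma_b}-2\Big).\tag{12}$$

The next two steps show that $\inf_{b\ge2}(S_b-D_b)>0$.

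*Step 5: the range $b\ge8$.* Lemma A.3 gives

$$D_b<\frac{(b+2)^2}{b(b+1)}\Big(\frac34+\frac1{8b}\Big)\le\frac34+\frac{19}{8b}+\frac9{8b^2}+\frac1{8b^3}<0.75+\frac{2.52}b.$$

The root $t$ increases with $b$ and exceeds $0.956$ at $b=8$. Its defining equation implies

$$\frac{b+4}{b+2}\,t^4=t^4+4t(1-t)=1+(1-t)^2(t^2+2t-1)\ge1.$$

The first two terms of (5) therefore satisfy

$$S_{b,1}=\frac9{10}\cdot\frac{b+4}{b+2}\,t^5\ge0.9\,t>0.86,$$

$$bS_{b,2}=\frac{135}{56}\Big(1-\frac8{(b+2)(b+4)}\Big)t^7\ge\frac94(0.956)^7>1.64.$$

Hence $S_b-D_b>0.11(1-8/b)\ge0$.

*Step 6: the range $2\le b\le7$.* Each $t_0$ in Table 2 satisfies $t_0+t_0^3/(2b+4)<1$, so $t>t_0$. The table evaluates the first terms of (5) at $t_0$ and rounds them down. It evaluates $D_b$ from $\gamma_1=2/\pi$, $\gamma_2=\pi/4$ and $\gamma_{b+2}=\gamma_b\frac{(b+1)^2}{b(b+2)}$, and rounds up. Every row gives $S_b>D_b$.

Table 2: The six remaining block sizes.

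| $b$ | $t_0$ | lower bounds on $1000\,S_{b,l}$, $l=1,2,\dots$ | sum | $\frac{2b+1}{(b+1)\gamma_b}$ | $1000\,D_b<$ |
|---|---|---|---|---|---|
| 2 | 0.9067 | 827, 404, 235, 149, 100, 69, 49, 35, 26, 19, 14, 11, 8, 6, 4 | 1956 | $\frac{20}{3\pi}$ | 1954 |
| 3 | 0.92 | 830, 345, 180, 105, 66, 43 | 1569 | $\frac{21\pi}{32}$ | 1542 |
| 4 | 0.93 | 834, 302, 142, 77 | 1355 | $\frac{32}{5\pi}$ | 1339 |
| 5 | 0.94 | 849, 272, 117 | 1238 | $\frac{165\pi}{256}$ | 1218 |
| 6 | 0.94 | 825, 234, 91 | 1150 | $\frac{3328}{525\pi}$ | 1139 |
| 7 | 0.95 | 851, 221, 80 | 1152 | $\frac{2625\pi}{4096}$ | 1082 |

*Step 7: conclusion.* Since $K_b\ge b$, Step 3 forces $\beta_b\le1$. By (12),

$$b+1-\frac b{\beta_b}\ge\frac{(b+1)\,\gamma_b\,(S_b-D_b)}{(b+2)^2}\ge\frac cb,$$

because $\gamma_b$ and $S_b-D_b$ are bounded below by positive absolute constants. □

## D PROOFS FOR SECTION 5

Let $X\sim N(0,I_N)$, let $x$ consist of its first $b$ coordinates, and put $\chi=|x|^2$. For functions of $X$, $\|\cdot\|$ denotes the $L_2$ norm.

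### D.1 A weighted estimate on the third chaos

**Lemma D.1.** If $b\ge3$ and $\psi$ lies in the third chaos, then $\mathbb E[\psi^2/\chi]\le\mathbb E[\psi^2]/(b-2)$.

*Proof.* Expand $\psi$ in Hermite polynomials of the last $N-b$ coordinates. The terms are orthogonal for both weights $1$ and $1/\chi$, and each coefficient lies in a single chaos of $x$ of order at most three. Such a coefficient is a sum of at most two functions of the forms

$$Y_l(x)\qquad\text{or}\qquad Y_l(x)(\chi-b-2l),$$

with distinct $l$, where $Y_l$ is a homogeneous harmonic polynomial of degree $l$. To see this, apply $e^{-\Delta/2}$ to the harmonic decomposition of its leading form. Different degrees $l$ are orthogonal on every sphere, so it suffices to treat one such function.

Under the Gaussian measure reweighted by $Y_l^2$, the variable $\chi$ is chi-square with $M=b+2l$ degrees of freedom. For this law,

$$\mathbb E\frac1\chi=\frac1{M-2},\qquad\mathbb E\frac{(\chi-M)^2}\chi=\frac{2M}{M-2}=\frac{\mathbb E(\chi-M)^2}{M-2}.$$

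In both cases the ratio is $1/(M-2)\le1/(b-2)$. □

### D.2 Proof of Proposition 5.1

*Part (a).* We recall the argument of Briët, Buhrman & Toner (2011), in Gaussian form. Write $\Pi_1f=MX$, and let $s_1,\dots,s_b$ be the singular values of $M$. Then

$$\|M\|_F^2=\mathbb E\langle f,MX\rangle\le\mathbb E|MX|=\mathbb E\Big(\sum_as_a^2X_a^2\Big)^{1/2}\le\sqrt{\gamma_b}\,\|M\|_F.$$

The last step uses concavity and symmetry in $(s_1^2,\dots,s_b^2)$. The same bound holds for $h$, and Cauchy–Schwarz gives (a).

*Part (b). Step 1: parameters and polarization.* Put

$$\delta=\frac{b-2}{2(b+2)(b-1)},\qquad c_\star=1-2\delta=\frac{b^2}{(b+2)(b-1)},\qquad\zeta=\frac\lambda{2(b+2)}.$$

Then $\lambda=2b\delta=c_\star(b-2)/b$. These identities imply

$$(1-2\delta)^2+2b\delta^2=c_\star\big(1-\delta^2/\zeta\big),\tag{13}$$

and in particular $\delta^2<\zeta$.

Let $T=\Pi_1-\lambda\Pi_3$. As in the analysis of the Davie–Reeds game, put $p=(f+h)/2$ and $q=(f-h)/2$. Then $|p|^2+|q|^2\le1$, and

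$$\mathcal T_\lambda(f,h)=\sum_a\big(\langle p_a,Tp_a\rangle-\langle q_a,Tq_a\rangle\big).$$

The operator $T$ commutes with rotations of $\mathbb R^N$. We may therefore assume that the $b$ linear functions $\Pi_1p_a$ depend only on $x$.

*Step 2: the difference.* Apply Cauchy–Schwarz and Lemma D.1 to $\psi=\Pi_3q_a$:

$$\|\psi\|^4=\langle q_a,\psi\rangle^2\le\mathbb E[\chi q_a^2]\,\frac{\|\psi\|^2}{b-2}.$$

It follows that

$$-\langle q_a,Tq_a\rangle\le\lambda\|\psi\|^2\le\frac{c_\star}b\,\mathbb E[\chi q_a^2].\tag{14}$$

*Step 3: the average.* Write $\Pi_1p_a=\eta_1e$, where $e=\langle\theta,x\rangle$ and $|\theta|=1$. The function $e'=e(\chi-b-2)$ lies in the third chaos, and $\|e'\|^2=2(b+2)$. With $\eta_3=\langle p_a,e'\rangle$,

$$\langle p_a,Tp_a\rangle\le\eta_1^2-\zeta\eta_3^2\le\frac{(\eta_1+\delta\eta_3)^2}{1-\delta^2/\zeta}.$$

The second inequality is equivalent to $(\delta\eta_1+\zeta\eta_3)^2\ge0$. The variable $e^2/\chi$ has mean $1/b$ and is independent of $\chi$. Hence Cauchy–Schwarz gives

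$$(\eta_1+\delta\eta_3)^2\le\mathbb E[\chi p_a^2]\;\mathbb E\frac{(e+\delta e')^2}\chi=\mathbb E[\chi p_a^2]\;\frac{(1-2\delta)^2+2b\delta^2}b.$$

By (13),

$$\langle p_a,Tp_a\rangle\le\frac{c_\star}b\,\mathbb E[\chi p_a^2].\tag{15}$$

*Step 4: summation.* Adding (14) and (15) over $a$ yields

$$\mathcal T_\lambda(f,h)\le\frac{c_\star}b\,\mathbb E\big[\chi(|p|^2+|q|^2)\big]\le c_\star.\qquad\square$$

### D.3 The lower bounds in Theorem 2.1

Let $T=\Pi_1-\lambda\Pi_3$ be either operator of Proposition 5.1, and let $c_0$ be the corresponding upper bound. In both cases $0\le\lambda\le1$.

*Step 1: a function with value near one.* For $u(X)=X/|X|\in\mathbb R^N$ we have $\sum_l\|u_l\|^2=1$ and $\sum_l\|\Pi_1u_l\|^2=\gamma_N$. Therefore $\sum_l\langle u_l,Tu_l\rangle\ge2\gamma_N-1$.

*Step 2: a finite matrix.* Given $\epsilon>0$, partition $\mathbb R^N\setminus\{0\}$ into measurable cones $\Omega_1,\dots,\Omega_m$, and choose unit vectors $z_i$ with $|u-z_i|\le\epsilon$ on $\Omega_i$. Let $A$ have blocks $a_{ij}I_b$, where $a_{ij}=\langle\mathbf 1_{\Omega_i},T\mathbf 1_{\Omega_j}\rangle$. This matrix is symmetric, and it is positive semidefinite when $\lambda=0$. Proposition 5.1, applied to step functions, gives $\|A\|_{\mathcal H_{b,m}}\le c_0$.

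*Step 3: a factor.* The matrices $U_i=I_b\otimes z_i^\top$ satisfy $U_iU_j^\top=\langle z_i,z_j\rangle I_b$, so they form a factor. By (4) and $\|T\|_{\mathrm{op}}\le1$,

$$\nu_{\mathcal H_{b,m}}(A)\ge b\sum_{i,j}a_{ij}\langle z_i,z_j\rangle\ge b\,(2\gamma_N-1-2\epsilon).$$

Let $\epsilon\downarrow0$ and $N\to\infty$, so that $\gamma_N\to1$. Part (a) of Proposition 5.1 gives $k_b\ge b/\gamma_b=\kappa_b$. Part (b) gives $K_b\ge b/c_\star=b+1-2/b$ for $b\ge3$. With Section 4 and Lemma A.3, this completes the proof of Theorem 2.1. □
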